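# THE LIMITS OF SMOOTHING MAKAROV BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Makarov bounds tell an experimenter how many units a treatment may have harmed. Since the bounds are non-smooth, a recent proposal replaces them by a log-sum-exp surrogate. The error of its debiased estimator is of second order in the error $\varepsilon$ of black-box estimates of the conditional c.d.f.s. We ask how far this strategy can be taken, allowing any functional of the data law as the surrogate and any estimator. We measure $\varepsilon$ in Kolmogorov distance and assume nothing else about how outcomes depend on covariates.

If the outcome distribution on an infinite set is unrestricted, every surrogate with worst-case bias below $1/2$ has minimax error of order at least $\varepsilon$. A constant already has bias $1/2$. If the outcome takes $M$ values and the bias is a small constant, log-sum-exp has a second-order term $\varepsilon^2\log M$. We show that the best replacement for $\log M$ lies between $2^\ell/\ell$ and $\ell^{O(1)}4^\ell$, up to constants, where $\ell=\log^*M$ is the iterated logarithm.

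## 1 INTRODUCTION

A treatment that helps on average can still hurt many units. An A/B test does not identify how many, but the Makarov bounds restrict the answer (Makarov, 1982; Fan & Park, 2010). With covariates, the lower bound is the expected supremum of a difference of two conditional c.d.f.s. The supremum obstructs debiased estimation unless a margin assumption is made.

The paper *Assumption-lean inference on treatment effect distributions*, cited below as [ALI], avoids this assumption by changing the estimand. It smooths the supremum, estimates the smoothed quantity with a second-order remainder, and widens the confidence interval by a bound on the smoothing bias. That bound grows logarithmically with the size of the outcome space, and [ALI] leaves unbounded outcome spaces open.

One might expect a better surrogate to remove this dependence, because the supremum depends only on the ordering of the outcomes. One might instead expect the logarithm to be necessary, because it is necessary for convex smoothing of the maximum on $\mathbb R^M$. We show that neither is true.

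**Our contributions** concern randomized experiments with a black-box estimate of the conditional c.d.f.s whose Kolmogorov error is $\varepsilon$.

(i) For unrestricted outcomes on an infinite set, no surrogate with fixed worst-case bias $b<1/2$ can be estimated with error $o(\varepsilon)$. This holds at every sample size.

(ii) For $M$ outcome values and $\varepsilon\le b\le1/32$, we prove a lower bound of order $\min\{\varepsilon,\varepsilon^22^\ell/(\ell b)\}$, where $\ell=\log^*M$.

(iii) We construct a surrogate whose one-step estimator has second-order term at most $\ell^{O(1)}4^\ell\varepsilon^2\log(1/b)/b$.

For fixed small $b$, the cost of the outcome space is therefore $2^{\Theta(\log^*M)}$. We do not determine the constant in the exponent.

## 2 RELATED WORK

**Inference on Makarov bounds.** Melnychuk et al. (2024) and Semenova (2025) debias the bounds under margin conditions. Levis et al. (2025) and Whitehouse et al. (2026) smooth maxima of finitely many regressions, and [ALI] smooths the Makarov bounds. Each of these three papers analyzes a particular surrogate. Ji et al. (2023) and Fava (2024) obtain valid intervals from targets that depend on the fitted model, which are outside the class studied here.

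**Black-box lower bounds.** We use the structure-agnostic framework of Balakrishnan et al. (2023), including its device of perturbing a fitted model independently on many small cells. They fix the estimand, whereas we also optimize over it.

**Optimal smoothing.** Samakhoana & Grimmer (2025), improving on Epasto et al. (2020), show that log-sum-exp is within a constant factor of optimal among convex smoothings of the maximum on $\mathbb R^M$ in the supremum norm. Our surrogate escapes their bound because it is used only on pairs of c.d.f.s and need not be convex.

**Iterated logarithms.** Our two recursions are adapted from work on private learning of thresholds. The random-digit embedding in Lemma A.3 comes from Bun et al. (2015). Its two-sided form comes from Cohen et al. (2023), who determine the error $\tilde\Theta(2^{\log^*M})$ of private quasi-concave optimization. The passage from a tree to its depths in Lemma 4.3 follows Beimel et al. (2013) and Kaplan et al. (2020). Interlaced sequences are also the obstruction in Kalton's (2007) non-embedding theorems.

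Those works concern the stability of a map or of a selected point. A surrogate is a single number that need not select anything, and debiasing depends on its second differences. The new steps here are a sorting argument that forces large second differences, a reduction from arbitrary estimands, and a selection rule with two controlled derivatives.

Table 1: Contribution of nuisance error to the risk, for fixed bias $b\le1/32$ and small $\varepsilon$, up to constants depending on $b$.

| Outcomes | Log-sum-exp | Lower bound, any surrogate | Attained |
|---|---|---|---|
| $M$ values | $\varepsilon^2\log M$ | $\varepsilon^22^\ell/\ell$ | $\varepsilon^2\ell^{O(1)}4^\ell$ |
| Unrestricted | – | $\varepsilon$ | $\varepsilon$ (plug-in) |

## 3 PROBLEM SETUP

### 3.1 SETTING

**Data.** We observe $n$ independent copies of $Z=(X,A,Y)\sim P$. Here $X\in[0,1]^d$, the treatment $A$ is a fair coin independent of $X$ and the potential outcomes, and $Y\in\mathcal Y\subseteq\mathbb R$. The model contains all such laws. We write $F(x)=(F_1(\cdot\mid x),F_0(\cdot\mid x))$ for the conditional outcome c.d.f.s.

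**Notation.** For a function $h$, let $\|h\|=\sup_y|h(y)|$. For a pair of functions, take the larger of the two norms. Let $\mathcal C_M$ be the set of pairs of c.d.f.s on $[M]=\{1,\dots,M\}$. The number $\log^*M$ counts the applications of $\log_2$ needed to bring $M$ to at most $1$. The letters $c,C$ denote positive universal constants.

**Target estimand.** The lower Makarov bound of [ALI] on $P(Y(1)-Y(0)\le0)$ is
$$\rho^-(P)=\mathbb E\,\Phi(F(X)),\qquad \Phi(F)=\sup_{y\in\mathbb R}\{F_1(y)-F_0(y)\}\in[0,1].$$
Other effect thresholds correspond to shifting the control outcome. The upper Makarov bound is one minus the same expression with the arms exchanged.

**Nuisance estimates.** The statistician also receives a *pilot* $\hat F$, which assigns a pair of c.d.f.s on $\mathcal Y$ to each $x$. It is treated as fixed, as after sample splitting. We call $(P,\hat F)$ *$\varepsilon$-accurate* if
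$$\mathbb E\|\hat F(X)-F(X)\|^2\le\varepsilon^2.\tag{1}$$
Assumption A.1 of [ALI] uses the smaller $L_2(P)$ norm. Our lower bounds therefore hold for that norm too. Our upper bounds require (1).

**Surrogates.** A *surrogate with bias $b$* is any real functional $\theta$ satisfying $|\theta(P)-\rho^-(P)|\le b$ throughout the model. It may depend on $n$ and $\varepsilon$, but not on the pilot. Define
$$r_n(\theta,\varepsilon)=\inf_T\sup_{(P,\hat F)}\mathbb E_P|T-\theta(P)|,\qquad R_n(\mathcal Y,b,\varepsilon)=\inf_\theta r_n(\theta,\varepsilon).$$
Here $T$ is any function of the data and the pilot, the supremum is over $\varepsilon$-accurate pairs, and $\theta$ ranges over surrogates with bias $b$.

### 3.2 BACKGROUND ON SMOOTHED ESTIMATION

For $\theta(P)=\mathbb E\phi(F(X))$ with $\phi$ smooth, the one-step estimator is
$$T_\phi=\frac1n\sum_{i=1}^nU(Z_i,\hat F(X_i)),\qquad U(Z,F)=\phi(F)+2\,\partial_A\phi(F)\big[\mathbf 1\{Y\le\cdot\}-F_A\big],\tag{2}$$
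where $\partial_a$ is the derivative in $F_a$. On $[M]$, [ALI] takes
$$\phi(F)=\frac1{t_2}\log\big(1+e^{t_2g(F)}\big),\qquad g(F)=\frac1{t_1}\log\sum_{y=1}^Me^{t_1(F_1(y)-F_0(y))}.\tag{3}$$
The next proposition records the benchmark that we improve on.

**Proposition 3.1.** *Let $M\ge4$ and $0<\varepsilon\le b\le1/32$. For any $t_1,t_2$ at which (3) has bias at most $b$,*
$$r_n(\theta,\varepsilon)\ge c\min\{\varepsilon,\ \varepsilon^2\log M/b\}.$$
*For $t_1=t_2=\log(M+1)/b$, the bias is at most $b$ and (2) has risk at most $C(\varepsilon^2\log M/b+n^{-1/2})$.*

*Proof.* See Appendix A.6. $\square$

## 4 HOW FAR SMOOTHING CAN GO

Section 4.1 treats unrestricted outcomes. Section 4.2 gives the lower bound for $M$ values, and Section 4.3 constructs the improved surrogate.

### 4.1 UNRESTRICTED OUTCOMES

**Theorem 4.1.** *Let $\mathcal Y$ be infinite, $0\le b<1/2$ and $0<\varepsilon\le1$. For every $n$,*
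$$\frac{(1-2b)^2}{256}\,\varepsilon\le R_n(\mathcal Y,b,\varepsilon)\le(1-2b)(2\varepsilon+n^{-1/2}).$$
*The lower bound also holds if $\mathcal Y=[0,1]$ and all conditional laws and pilots must have $C^\infty$ densities, with no common bound imposed on them.*

*Proof.* See Appendix A.3. $\square$

The upper bound comes from shrinking the plug-in estimator toward $1/2$. So for fixed $b$ and $\varepsilon\ge n^{-1/2}$, no combination of smoothing and debiasing improves on the plug-in rate.

The proof places $N\asymp1/\varepsilon$ equal atoms at random locations and labels them control, treated, control, treated, and so on. This gives $\Phi=0$. After $N/2$ rounds of swapping neighboring labels, all treated atoms come first and $\Phi=1$. We choose the locations so that in each round some accurate pilot makes the swaps almost invisible. The surrogate must nevertheless move by about $1/N$ in some round.

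### 4.2 FINITELY MANY OUTCOME VALUES

Each doubling of $N$ in this construction exponentiates the number of outcome values needed. This gives the following bound.

**Theorem 4.2.** *Let $M\ge4$, $\ell=\log^*M$ and $0<\varepsilon\le b\le1/32$. For every $n$,*
$$R_n([M],b,\varepsilon)\ge c\min\left\{\varepsilon,\ \frac{\varepsilon^2}{b}\left(\frac{2^\ell}{\ell}+\log\min\{M,1/b\}\right)\right\}.$$
*This lower bound and that of Theorem 4.1 also hold for the worst-case value of $|\mathbb E_PT-\theta(P)|$, for every bounded estimator $T$ and every surrogate $\theta$ with bias $b$.*

*Proof.* See Appendix A.3. $\square$

### 4.3 A SURROGATE WITH ITERATED-LOGARITHMIC COST

The factor $\log M$ arises because (3) sums over all thresholds. A few quantiles would approximate $\Phi$ equally well, but quantiles are not smooth functions of a c.d.f. We replace them by smoothly varying distributions over thresholds. Dots denote derivatives along a path.

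**Lemma 4.3** (Smooth selection)**.** *Let $M\ge4$, $\ell=\log^*M$ and $\Gamma=\ell^C2^\ell$. There is a smooth map $G\mapsto q(\cdot\mid G)$ from c.d.f.s on $[M]$ to probability vectors on $[M]$ with two properties.*

*(i) If $q(y\mid G)>0$, then $G(y)>0$ and $G(y-1)<1$.*

*(ii) Along any $C^2$ path of c.d.f.s with $\|\dot G\|\le\lambda$ and $\|\ddot G\|\le\lambda^2$, we have $\|\dot q\|_1\le\Gamma\lambda$ and $\|\ddot q\|_1\le\Gamma^2\lambda^2$.*

*Proof.* See Appendix A.4. $\square$

Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For an integer $t\ge2$, put $G_i=\psi(tF_1-i+1)$ for $i=1,\dots,t$. The c.d.f. $G_i$ is concentrated between the $(i-1)/t$ and $i/t$ quantiles of $F_1$. Define
$$\phi_t(F)=\frac1t\log\left(1+\sum_{i=1}^t\sum_{y=1}^Mq(y\mid G_i)\,e^{\,i-tF_0(y)}\right),\qquad\theta_t(P)=\mathbb E\phi_t(F(X)).\tag{4}$$

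**Theorem 4.4.** *Let $\mathcal Y=[M]$ with $M\ge4$. Then*
$$-\frac1t\le\theta_t-\rho^-\le\frac{1+\log(t+1)}t.$$
*For every $\varepsilon$-accurate pair, the estimator (2) satisfies*
$$T_{\phi_t}-\theta_t(P)=\frac1n\sum_{i=1}^n\Psi_P(Z_i)+\mathrm{Rem},\tag{5}$$
*where $\mathbb E\Psi_P=0$, $|\Psi_P|\le C\Gamma$ and $\mathbb E|\mathrm{Rem}|\le C\Gamma^2t(\varepsilon^2+\varepsilon n^{-1/2})$. Moreover, for $0<\varepsilon\le b\le1/32$,*
$$R_n([M],b,\varepsilon)\le\ell^C4^\ell\left(\frac{\varepsilon^2}{b}\log\min\{M,1/b\}+n^{-1/2}\right).$$

*Proof.* See Appendix A.5. $\square$

## 5 IMPLICATIONS FOR INFERENCE

**Conservative surrogates.** The bias inequality of [ALI] is one-sided, which suffices for coverage, so Theorem 4.1 does not contradict its coverage result. The theorem limits how tight such a surrogate can be. Suppose that $0\le\rho^--\theta\le s<1$ over unrestricted outcomes. Then $\theta+s/2$ has bias $s/2$, so $r_n(\theta,\varepsilon)\ge(1-s)^2\varepsilon/256$. A conservative surrogate estimable with error $o(\varepsilon)$ must therefore lose almost the whole unit interval at some law.

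**Negligible remainders.** Wald intervals rest on an expansion like (5) with a remainder of order $o(n^{-1/2})$. Our bounds locate the size of outcome space at which this becomes impossible.

**Corollary 5.1.** *Fix $0<b\le1/32$ and $1/4<\alpha<1/2$. Let $\varepsilon=n^{-\alpha}$ and $\kappa=2\alpha-1/2$, and suppose that $M_n\ge4$ and $\log^*M_n/\log_2n\to h$.*

*If $h<\kappa/2$, some surrogate with bias $b$ has a bounded estimator with an expansion of the form (5) in which $\mathbb E\Psi_P=0$ and $\mathbb E|\mathrm{Rem}|=o(n^{-1/2})$ uniformly. If $h>\kappa$, no such surrogate and estimator exist.*

*Proof.* If $h<\kappa/2$, apply Theorem 4.4 with $t$ fixed. Then $\Gamma^2=o(n^\kappa)$ and $\varepsilon n^{-1/2}\le\varepsilon^2$. Conversely, such an expansion implies $|\mathbb E_PT-\theta(P)|=o(n^{-1/2})$ uniformly, which contradicts Theorem 4.2 when $h>\kappa$. $\square$

Log-sum-exp needs $\log M_n=o(n^\kappa)$ for such a remainder, by the proof of Proposition 3.1. The surrogate (4) allows $M_n$ to be a tower of twos of height proportional to $\log n$.

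**Bounded densities.** Suppose the conditional densities on $[0,1]$ are at most $D$. Binning into $\lceil D/b\rceil$ equal cells changes $\Phi$ by at most $b$ and does not increase the pilot's error. Theorem 4.4 then applies with bias $2b$ and $\ell=\log^*\lceil D/b\rceil$.

## 6 DISCUSSION

In the black-box model (1), a uniformly accurate surrogate with second-order error requires a restriction on the outcome distribution. The cost of that restriction grows far more slowly than the logarithm in existing guarantees.

**Limitations and future work.** The gap between $2^\ell$ and $4^\ell$ remains open. The constants in Lemma 4.3 are large, so we claim no practical advantage at realistic $M$ and report no experiments. The lower bounds are worst-case statements. They do not cover smoothness in the covariates, pilots accurate in total variation, or pilot-dependent targets.

## REFERENCES

[ALI] Anonymous. Assumption-lean inference on treatment effect distributions. Manuscript.

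Balakrishnan, Kennedy, Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Beimel, Nissim, Stemmer (2013). Private learning and sanitization: pure vs. approximate differential privacy. RANDOM.

Bun, Nissim, Stemmer, Vadhan (2015). Differentially private release and learning of threshold functions. FOCS.

Cohen, Lyu, Nelson, Sarlós, Stemmer (2023). Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC; arXiv:2211.06387.

Epasto, Mahdian, Mirrokni, Zampetakis (2020). Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS.

Fan, Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*.

Fava (2024). Predicting the distribution of treatment effects: a covariate-adjustment approach. arXiv:2407.14635.

Ji, Lei, Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. Preprint.

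Kalton (2007). Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*.

Kaplan, Ligett, Mansour, Naor, Stemmer (2020). Privately learning thresholds: closing the exponential gap. COLT.

Levis, Bonvini, Zeng, Keele, Kennedy (2025). Covariate-assisted bounds on causal effects with instrumental variables. *JRSS B*.

Makarov (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*.

Melnychuk, Feuerriegel, van der Schaar (2024). Quantifying aleatoric uncertainty of the treatment effect: a novel orthogonal learner. NeurIPS.

Samakhoana, Grimmer (2025). An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.

Semenova (2025). Debiased machine learning of aggregated intersection bounds and other causal parameters. Preprint.

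Whitehouse, Chen, Austern, Syrgkanis (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

## A PROOFS

Clipping an estimator to $[-1,2]$ does not increase its risk, and its absolute mean error is at most its risk. So all lower bounds follow from lower bounds on $r$ under the hypothesis

**(H)** $\theta$ has bias $b$, and a bounded estimator $T$ satisfies $|\mathbb E_PT-\theta(P)|\le r$ for all $\varepsilon$-accurate pairs.

### A.1 FROM ESTIMATION TO APPROXIMATION

For any function $\phi:\mathcal C_M\to\mathbb R$, define
$$\omega_\phi(\eta)=\sup|\mathbb E\phi(F)-\phi(\mathbb EF)|.$$
The supremum is over finitely valued random $F\in\mathcal C_M$ with $\|F-\mathbb EF\|\le\eta$. For a finitely supported signed measure $\sigma$, write $\sigma\phi=\int\phi\,d\sigma$.

**Lemma A.1.** *Assume (H) with $\mathcal Y=[M]$. For every $K>0$ there is a function $\phi$ with $\sup|\phi-\Phi|\le(1+1/K)b$ and $\omega_\phi(\varepsilon)\le2(K+2)r$.*

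*Proof.* Call two finitely supported laws $\Pi,\Pi'$ on $\mathcal C_M$ *adjacent* if there is a finitely valued triple $(G,F,F')$ with
$$F\sim\Pi,\quad F'\sim\Pi',\quad\mathbb E[F\mid G]=\mathbb E[F'\mid G]=G,\quad\|F-G\|,\|F'-G\|\le\varepsilon.$$
Adjacency is reflexive and symmetric, and a mixture of adjacent pairs is adjacent.

**Step 1: Adjacent laws are indistinguishable.** Take $X$ uniform and divide its range into $J$ cells of equal volume. Give each cell an independent draw from $\Pi$ as its pair of c.d.f.s. Let $\Theta_J(\Pi)$ be the mean of $\theta$ at the resulting random law. Then $|\Theta_J(\Pi)-\Pi\Phi|\le b$.

For adjacent $\Pi,\Pi'$, draw an independent triple on each cell and use its first entry as the pilot. Both resulting laws are $\varepsilon$-accurate with this pilot. Condition on the pilot, the covariates and the treatments. If the covariates occupy distinct cells, then under either mixture the outcomes are independent and follow the pilot's c.d.f.s. A collision has probability at most $n^2/J$. Hence
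$$|\Theta_J(\Pi)-\Theta_J(\Pi')|\le2r+2\sup|T|\,n^2/J.\tag{6}$$
Letting $J\to\infty$, every chain $\Pi_0,\dots,\Pi_m$ of consecutively adjacent laws satisfies
$$\Pi_m\Phi-\Pi_0\Phi\le2b+2mr.\tag{7}$$

**Step 2: Repeating one move.** Let $\sigma=\Pi'-\Pi$ for an adjacent pair. Write $\sigma=\sigma^+-\sigma^-$ for its Jordan decomposition, with each part of mass $v\le1$. If $v>0$, put $m=\lceil K/v\rceil$ and
$$\Pi_i=\frac{\Pi+i\sigma^++(m-i)\sigma^-}{1+mv},\qquad 0\le i\le m.$$
Replacing $\Pi$ by $\Pi'$ in this formula turns $\Pi_i$ into $\Pi_{i+1}$, so consecutive laws are adjacent. By (7),
$$\sigma\Phi\le(1+mv)(2b/m+2r)\le2v(1+1/K)b+2(K+2)r.\tag{8}$$
The final bound is trivial when $v=0$.

**Step 3: Duality.** Let $\mathcal B$ be the set of functions within $(1+1/K)b$ of $\Phi$. It is convex and compact in the product topology. Inequality (8) says that $\min_{\phi\in\mathcal B}\sigma\phi\le2(K+2)r$.

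The differences $\sigma$ form a convex set. Given finitely many of them, the finite-dimensional minimax theorem therefore gives a single $\phi\in\mathcal B$ with $\sigma\phi\le2(K+2)r$ for each. Compactness gives a single $\phi$ for all $\sigma$. These include $\pm(\mathrm{law}(F)-\delta_{\mathbb EF})$ for every $F$ in the definition of $\omega_\phi(\varepsilon)$. $\square$

**Lemma A.2.** *(a) If $\eta\ge\varepsilon$, then $\omega_\phi(\eta)\le4(\eta/\varepsilon)^2\omega_\phi(\varepsilon)$.*

*(b) Suppose $\sup\phi-\inf\phi\le2$ and $0<\eta\le1$. With $\tau=\max_a\mathrm{TV}(F_a,F'_a)$,*
$$|\phi(F)-\phi(F')|\le2\omega_\phi(\eta)+2\tau/\eta.$$

*Proof.* (a) Let $\|F-\mathbb EF\|\le\eta$, $m=\lceil\eta/\varepsilon\rceil$ and $g_i=\mathbb E\phi(\mathbb EF+\frac im(F-\mathbb EF))$. Then $|g_1-g_0|\le\omega_\phi(\varepsilon)$. Applying the definition to symmetric two-point laws gives $|g_{i+1}-2g_i+g_{i-1}|\le2\omega_\phi(\varepsilon)$. Summing twice gives $|g_m-g_0|\le m^2\omega_\phi(\varepsilon)$.

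(b) We may assume $\tau\le\eta$. Extracting a common part of mass $1-\tau$ in each arm gives $F=(1-\tau)H+\tau Q$ and $F'=(1-\tau)H+\tau Q'$ with $H,Q,Q'\in\mathcal C_M$. Now $F$ is a convex combination of $H$ and $H+\eta(Q-H)$, and both are within $\eta$ of $F$. Thus $\phi(F)$ is within $\omega_\phi(\eta)$ of
$$(1-\tau/\eta)\phi(H)+(\tau/\eta)\phi(H+\eta(Q-H)).$$
Subtract the corresponding statement for $F'$. $\square$

### A.2 SORTING THE LABELS

Fix an integer $B\ge1$, and define $m_0=3$ and $m_{k+1}=(B+2)^{m_k}$.

**Lemma A.3.** *For $N=2^k$ there are random sequences $u,y,v\in[m_k]^N$ with the following properties.*

*(i) We have $u_i<y_i<v_i$ for odd $i$ and $v_i<y_i<u_i$ for even $i$. All three entries with index $i$ are smaller than all three with index $i+1$.*

*(ii) For $i<N$, the laws of $(w,y_i)$ and $(w,y_{i+1})$ are within $1/B$ in total variation. Here $w$ is the whole sequence $u$ if $i$ is odd, and the whole sequence $v$ if $i$ is even.*

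*Proof.* For $k=0$ take $(u,y,v)=(1,2,3)$. Given sequences at level $k$, put $m=m_k$. Draw independent uniform digits $z_1,\dots,z_m\in[B]$, independently of $(u,y,v)$. For $x\in[m]$ let
$$e^-(x)=\sum_{j\le x}z_j(B+2)^{m-j},\qquad e^+(x)=e^-(x)+(B+2)^{m-x}.$$
Since the digits avoid $0$ and $B+1$,
$$1\le e^-(1)<\dots<e^-(m)<e^+(m)<\dots<e^+(1)\le m_{k+1}.$$
Set
$$\tilde y=\big(e^-(y_1),\dots,e^-(y_N),e^+(y_N),\dots,e^+(y_1)\big),$$
and define $\tilde u,\tilde v$ with the same digits. Property (i) persists because $e^+$ reverses order and $i\mapsto2N+1-i$ reverses parity.

For (ii), an old pair $(i,i+1)$ produces the new pairs starting at $i$ and at $2N-i$. Both starting indices have the parity of $i$. For each new pair, the two laws to be compared are images of the old ones under one common random map. Their distance is thus at most $1/B$.

It remains to treat the central pair $(N,N+1)$. Take $w=u$ for odd $N$ and $w=v$ for even $N$. By (i), every entry of $w$ is smaller than $y_N$. Condition on $(u,y,v)$ and on the digits $z_j$ with $j<y_N$. This fixes $\tilde w$. The entries $e^-(y_N)$ and $e^+(y_N)$ are then the same affine function of $z_{y_N}$ and of $z_{y_N}+1$, respectively. Their laws are at distance $1/B$. $\square$

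**Lemma A.4.** *Let $N=2^k\ge4$ and $M\ge m_k$. If $\sup_{\mathcal C_M}|\phi-\Phi|\le\beta\le1/2$, then*
$$2N\omega_\phi(4/N)\ge1-2\beta-\frac{N^2}{4B}.$$

*Proof.* For $0\le j\le N/2$, consider the binary word
$$s^j=1^j(01)^{N/2-j}0^j.$$
Let $F^j_a$ be the c.d.f. of the uniform law on $\{y_i:s^j_i=a\}$. Each atom has mass $2/N$. Always $\Phi(F^0)=0$ and $\Phi(F^{N/2})=1$.

The word $s^{j+1}$ arises from $s^j$ by swapping at most $N/2$ disjoint neighboring pairs. Their starting indices have the same parity. Let $w$ be the sequence that Lemma A.3(ii) assigns to this parity, and put
$$\bar F=\mathbb E[F^j\mid w],\qquad\bar F'=\mathbb E[F^{j+1}\mid w].$$

By Lemma A.3(i), a threshold separates $y_i$ from $w_i$ for at most one $i$. So $F^j$ is within $2/N$ of the pair obtained by placing its atoms at $w$, and hence $\|F^j-\bar F\|\le4/N$. Conditioning on $w$ gives
$$|\mathbb E\phi(F^j)-\mathbb E\phi(\bar F)|\le\omega_\phi(4/N).$$
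The same holds for $F^{j+1}$ and $\bar F'$.

In both arms,
$$\mathrm{TV}(\bar F_a,\bar F'_a)\le\frac2N\sum_{\text{swapped }(i,i+1)}\mathrm{TV}\big(\mathrm{law}(y_i\mid w),\mathrm{law}(y_{i+1}\mid w)\big).$$
The right side has mean at most $1/B$. Lemma A.2(b) now yields
$$|\mathbb E\phi(F^{j+1})-\mathbb E\phi(F^j)|\le4\omega_\phi(4/N)+\frac N{2B}.$$
Sum over the $N/2$ rounds and use $\mathbb E\phi(F^{N/2})-\mathbb E\phi(F^0)\ge1-2\beta$. $\square$

### A.3 PROOFS OF THEOREMS 4.1 AND 4.2

*Proof of Theorem 4.1.* An infinite $\mathcal Y$ contains an ordered copy of every $[M]$, so (H) restricts to each of these models. Take $K=2/(1-2b)$ in Lemma A.1. Its approximation error $\beta=(1+1/K)b$ satisfies
$$1-2\beta=(1-2b)(1-b)\ge(1-2b)/2,$$
and $\omega_\phi(\varepsilon)\le8r/(1-2b)$. Choose $N=2^k\in[4/\varepsilon,8/\varepsilon)$ and $M=m_k$. Lemma A.4 gives
$$\frac{16Nr}{1-2b}\ge\frac{1-2b}2-\frac{N^2}{4B}.$$
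Letting $B\to\infty$ proves the lower bound.

For smooth densities, replace each $y\in[M]$ by a draw from a fixed $C^\infty$ density supported in $((y-1)/M,y/M)$. This preserves $\Phi$ and Kolmogorov distances. Averaging an estimator over these draws transfers (H) to $[M]$, and the same argument applies.

For the upper bound, $b+(1-2b)\rho^-$ has bias $b$. Since $\Phi$ is $2$-Lipschitz with values in $[0,1]$, the average of $\Phi(\hat F(X_i))$ estimates $\rho^-$ with risk at most $2\varepsilon+n^{-1/2}$. $\square$

*Proof of Theorem 4.2.* Lemma A.1 with $K=1$ gives $\phi$ with $\sup|\phi-\Phi|\le2b$ and $\omega_\phi(\varepsilon)\le6r$.

**Step 1: The iterated logarithm.** Given $k\ge2$, take $N=2^k$ and $B=N^2$. With $\nu=2k+1$ we have $B+2\le2^\nu$, so $x_j=2\nu m_j$ satisfies $x_{j+1}\le2^{x_j}$. Hence
$$\log^*m_k\le k+\log^*(6\nu)\le k+\log_2k+C.$$
Thus $m_k\le M$ whenever $2\le k\le k_0:=\ell-\lceil\log_2\ell\rceil-C_0$, for a universal integer $C_0$.

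Suppose $k_0\ge2$. Let $N$ be the largest power of two not exceeding $\min\{2^{k_0},32b/\varepsilon\}$, so that $N\ge4$. Fix $F^\circ$ with equal components and define
$$\tilde\phi(F)=\frac{\phi((1-8b)F^\circ+8bF)}{8b}.$$
Since $\Phi((1-8b)F^\circ+8bF)=8b\,\Phi(F)$, we have $\sup|\tilde\phi-\Phi|\le1/4$. Lemma A.4 gives $\omega_{\tilde\phi}(4/N)\ge1/(8N)$, and therefore $\omega_\phi(32b/N)\ge b/N$. By Lemma A.2(a),
$$6r\ge\frac{\varepsilon^2N}{4096\,b}\ge c\min\left\{\varepsilon,\frac{\varepsilon^22^\ell}{\ell b}\right\}.$$
If $k_0<2$, then $\ell$ is bounded and Step 2 covers this term.

**Step 2: The logarithm.** We use the standard halving adversary from prediction with experts. Let
$$L=\left\lfloor\min\left\{\log_2\frac M2,\ \log_2\frac1{16b},\ \frac{8b}\varepsilon\right\}\right\rfloor\ge1,\qquad\eta=\frac{8b}L\ge\varepsilon.$$
Start with both arms uniform on $[2^{L+1}]$, and call the odd points of this set active. In each of $L$ rounds, split the active points into equal halves and choose one half by a fair coin. Raise $F_1$ by $\eta$ on that half and lower it by $\eta$ on the other. Only the raised half stays active.

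The even points never change, and the odd points move by at most $8b\le2^{-L-1}$. So $F_1$ remains a c.d.f. The process is a martingale with steps of norm $\eta$, and $\Phi$ increases from $0$ to $8b$. Hence $L\omega_\phi(\eta)\ge4b$. By Lemma A.2(a),
$$6r\ge\frac{\varepsilon^2L}{64b}\ge c\min\left\{\varepsilon,\frac{\varepsilon^2}b\log\min\{M,1/b\}\right\}.$$
Taking the larger of the two bounds proves the theorem. $\square$

### A.4 PROOF OF LEMMA 4.3

Note that $\ell\ge2$. Put $\gamma=1/(8\ell)$ and $p=\ell^2+1$. Choose a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,\gamma]$ and to $1$ on $[1-\gamma,\infty)$, with $\chi'\le1/(1-4\gamma)$ and $|\chi''|\le C/\gamma$. Mollifying the linear ramp on $[2\gamma,1-2\gamma]$ gives such a function. Call $y$ *interior* for $G$ if $G(y)>0$ and $G(y-1)<1$.

**Step 1: Reducing the domain.** Let $G$ be a c.d.f. on $[m]$ with $m\ge2$, and put $k=\lceil\log_2m\rceil$. Extend $G$ by $1$ to $[2^k]$. At depth $j\in\{0,\dots,k\}$, partition $(0,2^k]$ into $2^j$ equal intervals $v$, with $G$-masses $\mu_v$. Set
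$$H_j=\Big(\sum_{v\text{ at depth }j}\mu_v^p\Big)^{1/p},\qquad H_{k+1}=0.$$
Then $1=H_0\ge H_1\ge\dots\ge H_{k+1}$, so
$$G^\downarrow(j)=\chi(1-H_j)$$
is a c.d.f. on $[k+1]$.

Let $\tau_0=1$ and $\tau_i=2^{\tau_{i-1}}$. For $i\ge1$, a domain of size at most $\tau_i+2$ reduces to one of size at most $\tau_{i-1}+2$. Since $M\le\tau_\ell$, after $\ell$ reductions at most three points remain.

**Step 2: Lifting an interior point.** For $1\le j\le k$ and $y\in[m]$, define
$$W_j(y)=G(y)(1-G(y))\sum_v\mu_v^3,$$
where the sum is over intervals at depth $j-1$ having $y$ as an endpoint or midpoint. Put $W_{k+1}(y)=(G(y)-G(y-1))^3$. Every point of positive weight is interior for $G$.

We claim that $\|W_j\|_1\ge\gamma^8/4$ whenever $j$ is interior for $G^\downarrow$. In that case $H_{j-1}>\gamma$ and $H_j<1-\gamma$. Since $\sum_v\mu_v^p\le\max_v\mu_v^{p-1}$, some interval $v$ at depth $j-1$ has $\mu_v\ge\gamma^2$. For $j=k+1$ this proves the claim.

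For $j\le k$, both halves of $v$ have mass below $1-\gamma$. At one of the endpoints or the midpoint of $v$, the value of $G$ must then lie in $[\gamma^2/2,1-\gamma^2/2]$. Otherwise either $\mu_v<\gamma^2/2$, or one half has mass above $1-\gamma^2$. That point has weight at least $\gamma^6\cdot\gamma^2/4$, which proves the claim.

Let $\zeta(x)=\psi(4x/\gamma^8)/x$, extended by zero at $x=0$, and define
$$Q(j,y)=W_j(y)\,\zeta\Big(\sum_{y'}W_j(y')\Big).$$
This is a substochastic matrix that depends smoothly on $G$. If $j$ is interior for $G^\downarrow$, its $j$th row is a probability vector on the interior points of $G$.

Define $q(\cdot\mid G)$ as the mass function of the $\ell$ times reduced c.d.f., multiplied by the $\ell$ matrices $Q$ in reverse order. Induction shows that $q$ is a probability vector satisfying (i).

**Step 3: Derivatives of one reduction.** Suppose $\|\dot G\|\le\lambda$ and $\|\ddot G\|\le V\lambda^2$, where $V\ge1$ is chosen below. Then $|\dot\mu_v|\le2\lambda$ and $|\ddot\mu_v|\le2V\lambda^2$.

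If $H_j<\gamma$, then $G^\downarrow(j)$ is locally constant. Otherwise put $x_v=\mu_v/H_j$, so that $\sum x_v^p=1$ and $\sum x_v\le1/\gamma$. Hölder's inequality and $x_v\le1$ give
$$\sum x_v^{p-1}\le\nu:=\gamma^{-1/(p-1)}\le2,\qquad\sum x_v^{p-2}\le1/\gamma.$$
Differentiating the $p$-norm,
$$\dot H_j=\sum x_v^{p-1}\dot\mu_v,\qquad\ddot H_j=\sum x_v^{p-1}\ddot\mu_v+\frac{p-1}{H_j}\Big(\sum x_v^{p-2}\dot\mu_v^2-\dot H_j^2\Big).$$
The last bracket is nonnegative by Cauchy–Schwarz. Hence $|\dot H_j|\le2\nu\lambda$ and $|\ddot H_j|\le(2\nu V+4p\gamma^{-2})\lambda^2$. With $L=2\nu/(1-4\gamma)\ge2$, the chain rule gives
$$\|\dot G^\downarrow\|\le L\lambda,\qquad\|\ddot G^\downarrow\|\le(LV+C_1p\gamma^{-2})\lambda^2$$
for a universal $C_1\ge1$. Take $V=C_1p\gamma^{-2}$. The second bound is then at most $V(L\lambda)^2$.

Each reduction thus preserves the two hypotheses with $\lambda$ replaced by $L\lambda$. Moreover,
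$$L^\ell=2^\ell(8\ell)^{1/\ell}\big(1-\tfrac1{2\ell}\big)^{-\ell}\le8\cdot2^\ell.$$

**Step 4: Derivatives of the product.** Under the hypotheses of Step 3, the identity $\sum_v\mu_v=1$ shows that the first and second derivatives of $(\mu_v^3)_v$ have $\ell_1$ norms at most $6\lambda$ and $30V\lambda^2$. Hence
$$\|W_j\|_1\le1,\qquad\|\dot W_j\|_1\le C\lambda,\qquad\|\ddot W_j\|_1\le CV\lambda^2.$$
The number $V$ and the functions $\zeta,\zeta',\zeta''$ are bounded by powers of $\ell$.

Use the maximum row $\ell_1$ norm, and return to the original $\lambda$. Each of the $\ell+1$ factors defining $q$ has norm at most $1$. Its first and second derivatives have norms at most $S$ and $S^2$, where $S=\ell^C2^\ell\lambda$. For the first factor this uses that it has at most three entries. The product rule gives $\|\dot q\|_1\le(\ell+1)S$ and $\|\ddot q\|_1\le(\ell+1)^2S^2$, which is (ii). $\square$

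### A.5 PROOF OF THEOREM 4.4

Write $S_0=1$, $S_i=\sum_yq(y\mid G_i)e^{i-tF_0(y)}$ and $S=\sum_{i=0}^tS_i$, so that $\phi_t=t^{-1}\log S$. Let
$$I_i=\{y\in[M]:\ tF_1(y)>i-1,\ \ tF_1(y-1)<i\}.$$
For $y\notin I_i$, Lemma 4.3(i) and the flat parts of $\psi$ show that $q(y\mid G_i)=0$ at $F$ and at all nearby pairs. So $q(\cdot\mid G_i)$ and its derivatives are supported on $I_i$.

**Step 1: Bias.** For $y\in I_i$ we have $i-tF_0(y)\le t\Phi+1$. Hence $S\le(t+1)e^{t\Phi+1}$.

Conversely, let $y^*\in[M]$ attain $\Phi$ and put $i=\lfloor tF_1(y^*)\rfloor$. If $i=0$, then $S\ge1\ge e^{t\Phi-1}$. Otherwise every $y\in I_i$ satisfies $F_1(y-1)<F_1(y^*)$, so $y\le y^*$ and $S_i\ge e^{t\Phi-1}$. Taking logarithms proves the bias bounds.

**Step 2: Derivatives.** If $y'\in I_{i-1}$ and $y\in I_i$, then $tF_1(y'-1)<i-1<tF_1(y)$, so $y'\le y$. It follows that
$$\max_{y\in I_i}e^{i-tF_0(y)}\le e\,S_{i-1}.\tag{9}$$
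This also holds for $i=1$, since $S_0=1$.

Along a segment with direction $h$, the path $G_i$ satisfies the hypotheses of Lemma 4.3(ii) with $\lambda=Ct\|h\|$. By (9) and the product rule,
$$|\dot S_i|\le C\Gamma t\|h\|S_{i-1},\qquad|\ddot S_i|\le C\Gamma^2t^2\|h\|^2S_{i-1}.$$
Sum over $i$ and differentiate $t^{-1}\log S$ to obtain
$$|D\phi_t[h]|\le C\Gamma\|h\|,\qquad|D^2\phi_t[h,h']|\le C\Gamma^2t\|h\|\|h'\|.\tag{10}$$
The bilinear bound follows by polarization in the relative interior of $\mathcal C_M$. Both bounds extend to the boundary by continuity.

**Step 3: Estimation.** By (10), $F\mapsto U(z,F)$ is bounded by $C\Gamma$ and is $C\Gamma^2t$-Lipschitz. Also
$$\mathbb E[U(Z,\hat F(X))\mid X]=\phi_t(\hat F(X))+D\phi_t(\hat F(X))[F(X)-\hat F(X)].$$
Take $\Psi_P(Z)=U(Z,F(X))-\theta_t(P)$, which has mean zero. The remainder in (5) is the average of $n$ independent copies of $U(Z,\hat F(X))-U(Z,F(X))$. By Taylor's theorem and (1), its mean is at most $C\Gamma^2t\varepsilon^2$ in absolute value. By the Lipschitz bound, its standard deviation is at most $C\Gamma^2t\varepsilon/\sqrt n$.

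For the bound on $R_n$, use $t=\lceil Cb^{-1}\log(1/b)\rceil$ when $M>1/b$. The estimator then has mean error at most $C\Gamma^2t\varepsilon^2$ and standard deviation at most $C\Gamma/\sqrt n$. When $M\le1/b$, use Proposition 3.1. $\square$

### A.6 PROOF OF PROPOSITION 3.1

At $F_1=F_0$ we have $\phi\ge g=\log M/t_1$, so bias $b$ forces $t_1\ge\log M/b$. Put $m=\lfloor(M-1)/2\rfloor$ and start with both arms uniform on $\{1,m+1,2m+1\}$. For a fair sign $\xi$, add $\xi\varepsilon$ to $F_1$ on $\{1,\dots,m\}$ and subtract it on $\{m+1,\dots,2m\}$. The result is a c.d.f.

Since $2m/M\ge1/2$, either sign increases $g$ by at least
$$\frac2{t_1}\log\cosh\frac{t_1\varepsilon}2\ge c\min\{\varepsilon,t_1\varepsilon^2\}.$$
The outer function in (3) has slope at least $1/2$ on $[0,\infty)$, so $\phi$ increases by at least half as much. For this surrogate $\Theta_J(\Pi)=\Pi\phi$, and (6) gives $\omega_\phi(\varepsilon)\le2r$. The lower bound follows.

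For $t_1=t_2=t$, we have $0\le\phi-\Phi\le\log(M+1)/t$. The first derivative in direction $h$ is a weighted mean of numbers bounded by $2\|h\|$, and the second derivative is $t$ times their variance. As in Step 3 of Appendix A.5, the estimator has mean error at most $2t\varepsilon^2$ and standard deviation at most $C/\sqrt n$. $\square$
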